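# When is total energy shaping global? Exact criteria for two classes of mechanical systems with one passive joint

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mechanical systems with one unactuated coordinate, local solvability of the IDA-PBC matching equations is well understood. This work addresses global solvability for frictionless, real-analytic plants with configuration space $\mathbb R^n$. The first result concerns linearly controllable equilibria with $n\ge4$. It assumes bounded inertial coupling, bracket-generating input directions, and a mass matrix whose derivative along the passive coordinate either vanishes or satisfies an indefiniteness condition. For such plants, IDA-PBC achieves global asymptotic stability if and only if some locally Lipschitz static state feedback does, and this is decided by whether two sets determined by the potential energy are unbounded. In particular, every linearly controllable equilibrium of a planar revolute chain with at least four links and one passive joint is globally stabilised by one smooth IDA-PBC law, with angles counted in $\mathbb R$. The second result shows that, if indefiniteness holds on a dense set, IDA-PBC can create a potential well on a prescribed domain exactly when a first-order version of the plant is stabilisable on it with a Hurwitz linearisation. In both results, detectability is proved rather than assumed.

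## I. INTRODUCTION

Total energy shaping stabilises a mechanical system by giving it a new mass matrix and a new potential energy. In Hamiltonian form it is known as Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) [1], and in Lagrangian form as the method of controlled Lagrangians [2]. Its main promise over linear design is a large, certified domain of attraction. To keep that promise, the matching equations must be solved on a large set, the new mass must stay positive, the new potential must have no spurious critical points, and the injected damping must reach the passive joint.

Ferguson [3] interprets the method as Control-by-Interconnection. When there is one passive joint and the mass matrix depends on one coordinate, he reduces kinetic energy matching to an ODE driven by a free function. He observes that choosing this function, so that the solution exists on a large domain, is itself a control problem. That problem is left open, together with mass matrices that depend on several coordinates and the proof of asymptotic stability.

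In this work, that observation is developed into a global theory. For an arbitrary mass matrix, both matching equations become ODEs along a family of curves, and the curves can be steered. Steering them gives necessary and sufficient conditions for global energy shaping and for energy shaping on a prescribed domain, for the two classes of plants described in Section II-C. The same freedom is used to enforce detectability.

**Notation.** Smooth means $C^\infty$. The last standard basis vector of $\mathbb R^n$ is $e$. For a vector field $Y$, the derivative of $W$ along $Y$ is $YW$, the flow is $\exp(tY)$, and the integral curves are called *leaves*. A *flow box* is a compact set with coordinates $(s,t)\in D\times I$, for a disc $D$ and an interval $I$, in which $Y$ is a positive multiple of $\partial_t$.

Maps on an open set $\mathcal U$ carry the *fine topology*. A basic neighbourhood bounds the derivatives up to order $r_i$ by $\epsilon_i$ on each member $K_i$ of a locally finite family of compact sets. This is a Baire topology. Every map close enough to the identity is a diffeomorphism of $\mathcal U$ that extends smoothly by the identity.

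## II. BACKGROUND AND PROBLEM FORMULATION

### A. Mechanical systems with one passive joint

We consider, for $q,p\in\mathbb R^n$ and $n\ge 2$,
$$
\dot q=\nabla_pH,\qquad \dot p=-\nabla_qH+Gu,\qquad G=\begin{bmatrix}I_{n-1}\\0\end{bmatrix},\tag{1}
$$
where $H=T+V(q)$ and $T=\frac12p^\top M^{-1}(q)p$. Throughout, $M>0$ and $V$ are real analytic on $\mathbb R^n$. As in [3], angles are real variables. Define
$$
f=\frac{\partial V}{\partial q_n},\qquad \omega(v)=e^\top Mv,\qquad B(v,v')=v^\top\frac{\partial M}{\partial q_n}v'.\tag{2}
$$
For every input, the passive momentum satisfies
$$
p_n=\omega(\dot q),\qquad \dot p_n=\tfrac12B(\dot q,\dot q)-f.\tag{3}
$$

The input directions form the distribution $\mathcal D=\ker\omega=\operatorname{im}M^{-1}G$, with frame $Z_i=\partial_{q_i}-(M_{ni}/M_{nn})e$ for $i<n$. It is *bracket generating* if the $Z_i$ and their iterated Lie brackets span $\mathbb R^n$ everywhere. A vector $v$ is *horizontal* if $\omega(v)=0$ and *transverse* if $\omega(v)>0$. The same words are used for curves and fields. A configuration is an *indefinite point* if $B(v,v)$ takes both signs on $\mathcal D$ there.

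The assignable equilibria form the set $\Sigma=f^{-1}(0)$, and a target $q^\star\in\Sigma$ is fixed. By the Hautus test, the linearisation at $(q^\star,0)$ is controllable exactly when
$$
df(q^\star)|_{\mathcal D}\ne0.\tag{4}
$$
In that case, $Q_\pm$ denotes the unique component of $\{\pm f>0\}$ that has $q^\star$ in its closure.

### B. IDA-PBC

The target dynamics are
$$
\dot q=M^{-1}p,\qquad \dot p=-M_dM^{-1}\nabla_qH_d+(J_2-GK_dG^\top)\nabla_pH_d,\tag{5}
$$
where $H_d=T_d+V_d(q)$, $T_d=\frac12p^\top M_d^{-1}(q)p$, $J_2(q,p)$ is skew-symmetric and $K_d>0$ is constant. A feedback turns (1) into (5) if and only if
$$
\begin{aligned}
e^\top\{\nabla_qT-M_dM^{-1}\nabla_qT_d+J_2M_d^{-1}p\}&=0,\\
e^\top\{\nabla V-M_dM^{-1}\nabla V_d\}&=0.
\end{aligned}\tag{6}
$$
Then $\dot H_d=-y^\top K_dy$ with $y=G^\top M_d^{-1}p$. The added inverse mass of [3] is $M_d^{-1}-M^{-1}$.

A *well* on an open set $\Omega\ni q^\star$ is a smooth proper map $W:\Omega\to[0,c)$, $c\le\infty$, whose only critical point is $q^\star$, where $W=0$ and the Hessian $P$ is positive definite. The well is *unbounded* if $c=\infty$. A *design on* $\Omega$ is a smooth solution of (6) over $\Omega$ in which $M_d>0$ and $V_d$ is a well.

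### C. Contributions

**C.1** Suppose that $n\ge4$, the $M_{ni}/M_{nn}$ are bounded, $\mathcal D$ is bracket generating and (4) holds. Suppose also that $B=0$, or indefinite points are dense, or the plant is periodic and $q^\star$ is an indefinite point. Then global stabilisation by IDA-PBC, global stabilisation by any locally Lipschitz static feedback, and unboundedness of $Q_+$ and $Q_-$ are equivalent (Proposition 2).

**C.2** If indefinite points are dense in $\Omega$, a design on $\Omega$ exists exactly when $M\dot q=-\nabla V+Gv$ is smoothly stabilisable on $\Omega$ with a Hurwitz linearisation. The domain of attraction can then be made all of $\Omega\times\mathbb R^n$. Necessity holds without indefiniteness (Proposition 3).

**C.3** The hypotheses of C.1 are verified at every linearly controllable equilibrium of planar chains with $n\ge4$ links and one passive joint (Corollary 1). The two examples of [3] are also revisited.

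### D. Related works

The reduction of matching to linear first-order equations goes back to the $\lambda$-method of Auckly, Kapitanski and White [4]. For one passive joint, Chang [5] reduced kinetic matching to one PDE and characterised local stabilisability; see also Gharesifard [6]. Grillo, Salomone and Zuccalli gave local solutions by quadratures [7] and studied local asymptotic stability for $n=2$ [8].

Results on large domains have relied on special structure. Acosta et al. [9] solved (6) explicitly for a class that includes a cart-pole model, which they stabilised from the upper half plane. A globally defined solution for the acrobot appears in [10], and an enlarged domain for the rotary pendulum in [11]. The PID design of [12] is global if the shaped potential is radially unbounded and an output is detectable, and it requires an integrable inertial coupling. Proposition 2 exploits non-integrability instead. We are not aware of an earlier necessary and sufficient condition for global or prescribed-domain energy shaping in the classes treated here.

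Several tools are borrowed. Equation (10) is the equation for the virtual mass and potential of a virtual holonomic constraint [13]. The use of vibration to exploit $B$ is classical [14]. Lemma 5 is an elementary case of the flexibility of curves in bracket-generating distributions [15], [16], and is proved here because [16] assumes constant growth. Lemma 6 uses a logarithmic cut-off, as in [17]. Lemma 8 is in the spirit of Wilson's plugs [18] and of convex integration [19].

## III. MATCHING ALONG CURVES

This section turns (6) into a control problem for curves and relates detectability to its endpoint map. The first lemma restates the known reduction [4], [5], [7].

**Lemma 1.** A function $V_d=W$ belongs to a solution of (6) with $M_d>0$ if and only if there are a vector field $Y$ and a function $\kappa>0$ with
$$
\omega(Y)=1,\qquad Y\kappa=-B(Y,Y)\kappa,\qquad YW=\kappa f.\tag{7}
$$
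Given these, one may define $M_d$ by
$$
p^\top M_d^{-1}p=\kappa p_n^2+|M^{-1}p-p_nY|^2.\tag{8}
$$

*Proof.* Put $X=M^{-1}M_de$ and $\rho=e^\top M_de=\omega(X)$. The second equation of (6) is $XW=f$. With $z=M_d^{-1}p$, the first says that the quadratic form $R(z)=\partial T/\partial q_n-X^\top\nabla_qT_d$ equals $-\sum_{i<n}(J_2)_{ni}z_i$. This can be solved for $J_2$, linear in $z$, exactly when $R(e)=0$. At $z=e$ we have $p=MX$ and $2R=X\rho-B(X,X)$. Setting $\kappa=1/\rho$ and $Y=\kappa X$ gives (7). Conversely, (8) is positive definite and gives $M_d^{-1}MY=\kappa e$, so that $X=Y/\kappa$. ∎

For fixed $Y$, (7) is linear in $(\kappa,W)$. Since $\kappa>0$, all critical points of $W$ lie on $\Sigma$. If $W$ is a well, differentiating the last equation at $q^\star$ gives
$$
P(Y,\cdot)=\kappa\,df.\tag{9}
$$

Along a transverse curve $\gamma$, the equations become
$$
\dot\kappa=-L(\gamma,\dot\gamma)\kappa,\qquad \dot W=\kappa\,\alpha(\dot\gamma),\tag{10}
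$$
where $L(q,v)=B(v,v)/\omega(v)$ and $\alpha=f\omega$. They do not depend on the parametrisation. For fixed initial data with $\kappa>0$, the *endpoint map* assigns to an arc the final value of $(\kappa,W)$. Arcs are varied only in their interior. Define the covectors
$$
\mathcal E=\tfrac{d}{dt}L_v-L_q,\qquad \mathcal F=\alpha(v)L_v-L\alpha+d\alpha(v,\cdot),\qquad v=\dot\gamma .
$$
Then $\Pi_0=f\,|\mathcal E\wedge\mathcal F|^2$ is an analytic function on the connected set $\mathcal J=\{(q,v,\dot v):\omega(v)>0\}$. A point of a curve is *regular* if $\Pi_0\ne0$ there. This is also independent of the parametrisation.

**Lemma 2.** At an arc containing a regular point, the derivative of the endpoint map is onto $\mathbb R^2$. If $f\not\equiv0$ and an indefinite point exists, then $\Pi_0\not\equiv0$.

*Proof.* Suppose that $(E_1,\nu)\neq0$ annihilates all final variations $(\delta\kappa,\delta W)$. Let $E$ solve
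$$
\dot E=LE-\nu\alpha(\dot\gamma)\tag{11}
$$
with final value $E_1$. The pair $(E,\nu)$ never vanishes. For a variation $\xi$ of the arc,
$$
\tfrac d{dt}(E\,\delta\kappa+\nu\,\delta W)=\kappa\{-E\,\delta L+\nu\,\delta(\alpha(\dot\gamma))\}.
$$
Integrating by parts and using $\frac d{dt}(\kappa E)=-\nu\kappa\alpha(\dot\gamma)$ gives $\int\kappa(E\mathcal E-\nu\mathcal F)(\xi)\,dt=0$ for all $\xi$. Hence $\mathcal E\wedge\mathcal F=0$ on the whole arc, which proves the first claim.

Indefinite points form an open set, so choose one with $f\ne0$. For $\xi\in\mathcal D$,
$$
\mathcal F(\xi)=2fB(v,\xi)+d\alpha(v,\xi).
$$
The right side is linear in $v$ and equals $2fB(\xi,\xi)$ at $v=\xi$. Thus $\mathcal F|_{\mathcal D}\neq0$ for some transverse $v$. Adding $\zeta\in\mathcal D$ to $\dot v$ adds $2B(\zeta,\cdot)/\omega(v)$ to $\mathcal E|_{\mathcal D}$. Since $B|_{\mathcal D}$ has rank at least two, $\mathcal E$ can be made independent of $\mathcal F$. ∎

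**Lemma 3.** Let $\Pi\not\equiv0$ be analytic on $\mathcal J$ and let $Y$ be transverse on $\mathcal U$. Every fine neighbourhood of the identity contains a diffeomorphism $\phi$ of $\mathcal U$ such that, for every leaf $\gamma$, the curve $\phi\circ\gamma$ is transverse and has $\Pi\ne0$ at a dense set of times.

*Proof.* Transversality holds for $\phi$ near the identity. Cover $\mathcal U$ by the interiors of countably many flow boxes. Fix one box $D\times I$ and rational $t_1<\dots<t_n$ in $I$. The 2-jets of the curves $\phi\circ\gamma$ at the points $(s,t_j)$ define a map $D\to\mathcal J^n$. The condition that it avoids $(\Pi^{-1}(0))^n$ is open in $\phi$.

It is also dense. Adding to $\phi$ a cut-off quadratic polynomial in the flow time near each disc $D\times\{t_j\}$ translates the map by an arbitrary constant. The set $(\Pi^{-1}(0))^n$ is a countable union of submanifolds of codimension at least $n>\dim D$, so almost every translate avoids it. By the Baire property, one $\phi$ satisfies all these conditions, and then $\Pi$ vanishes identically on no arc. ∎

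**Lemma 4.** Let $(Y,\kappa,W)$ solve (7) with $\kappa>0$ and $W$ an unbounded well on $\Omega$. Assume that either

(a) regular points are dense on the leaves in a neighbourhood of $\Sigma\cap\Omega$, or

(b) $B=0$, $\kappa=1$ and (4) holds.

Then, with (8) and any $K_d>0$, the point $(q^\star,0)$ is asymptotically stable for (5), with domain of attraction $\Omega\times\mathbb R^n$. Under (4) it is locally exponentially stable.

*Proof.* Put $w=M^{-1}p-p_nY\in\mathcal D$ and $E=\frac12p_n^2$. Then $H_d=E\kappa+W+\frac12|w|^2$, and $y=G^\top M^{-1}w$ vanishes only if $w=0$. By (3) and (7),
$$
\dot H_d=\Xi(w)+\tfrac12\kappa p_nB(w,w)+w^\top\dot w,\qquad \Xi=dW+E\{d\kappa+2\kappa B(Y,\cdot)\}.
$$
The left side is quadratic in $w$, so the terms linear in $w$ cancel. Therefore $\Xi|_{\mathcal D}=0$ along every motion with $w\equiv0$.

Since $H_d$ is proper, every trajectory has a compact invariant limit set $\Lambda\subset\{w=0\}$. On $\Lambda$ we have $\frac d{dt}(\sqrt\kappa\,p_n)=-\sqrt\kappa f$. A state that maximises $\sqrt\kappa\,p_n$ on $\Lambda$ therefore has $q\in\Sigma$. Suppose that $p_n\neq0$ at this state. The motion then covers an arc $\gamma$ of the leaf through $q$, on which $E$ solves (11) with $\nu=1$.

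In case (a), let $\gamma_\epsilon$ be a variation of $\gamma$. Solve (10) and (11) along it with unchanged initial data, so that $E_\epsilon\kappa_\epsilon+W_\epsilon$ is constant. Write $\dot\gamma_\epsilon=\lambda(Y+w_\epsilon)$ with $w_\epsilon\in\mathcal D$ of order $\epsilon$. Then
$$
\tfrac d{dt}\{E_\epsilon\kappa(\gamma_\epsilon)+W(\gamma_\epsilon)\}=\lambda\{\Xi(w_\epsilon)+E_\epsilon\kappa B(w_\epsilon,w_\epsilon)\}=O(\epsilon^2),
$$
because $\Xi|_{\mathcal D}=O(\epsilon)$ at $(\gamma_\epsilon,E_\epsilon)$. Comparing the two quantities at the endpoint gives $E\,\delta\kappa+\delta W=0$. This contradicts Lemma 2.

In case (b), $\Xi=dW$, so $Z_iW=0$ along $\gamma$ for all $i$. Together with $YW=0$ on $\Sigma$, this forces $q=q^\star$. Differentiating along $\gamma$ gives $P(Y,Z_i)=0$, which contradicts (9) and (4).

Thus $p=0$ at this state. Then $dW$ vanishes on $\mathcal D$ and on $Y$, so $q=q^\star$. Hence $H_d\to0$ along the trajectory, and stability follows from $\dot H_d\le0$.

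Finally, consider a motion of the linearised closed loop with $y\equiv0$, and put $x=q-q^\star$. It satisfies $\dot x=p_nY$ and $P(x,Z_i)=0$. By (9) and (4), $p_n\equiv0$. Then $0=\dot p_n=-df(x)$ gives $P(x,Y)=0$, so $x=0$. The linearisation is therefore Hurwitz. ∎

## IV. GLOBAL ENERGY SHAPING

A global design is first built from one suitable curve. It is then shown that such a curve exists under the assumptions of C.1 whenever $Q_\pm$ are unbounded.

Global coordinates $(s,t)\in\mathbb R^{n-1}\times\mathbb R$ are *tame* if $\omega=\lambda(dt+a^\top ds)$ with $\lambda>0$ and $a$ bounded. A *spine* is a proper transverse embedding $C:\mathbb R\to\mathbb R^n$ such that:

- $C(0)=q^\star$, $df(\dot C(0))>0$, and $tf(C(t))>0$ for $t\ne0$;
- the solution of (10) with $(\kappa,W)(0)=(1,0)$ has $W\to+\infty$ as $t\to\pm\infty$.

**Proposition 1.** If the axis $s=0$ of some tame coordinates is a spine, there is a design on $\mathbb R^n$ with an unbounded well. If also an indefinite point exists, or $B=0$ and (4) holds, the design can be chosen globally asymptotically stabilising.

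*Proof.* Let $|a|\le A$. By continuity there is a continuous $\epsilon(t)>0$ such that, for $|t|\ge1$, a curve whose 1-jet at time $t$ is within $2\epsilon(t)$ of that of $C$ is transverse there and satisfies
$$
\alpha(\dot\gamma)/\alpha(\dot C)>\tfrac12,\qquad |L(\gamma,\dot\gamma)-L(C,\dot C)|<\exp(-|t|).\tag{12}
$$
If (12) holds for all large $|t|$, then $f(\gamma)$ eventually has the sign of $t$, and $\kappa$ is bounded below by a constant multiple of its value along $C$. Hence $W\to\infty$ along $\gamma$ as well.

We now fill $\mathbb R^n$ with such curves. Let $\theta_1=\tanh$. For $k\ge2$, let $\theta_k$ be smooth and nondecreasing, equal to $0$ on $[0,k-1]$ and to $1$ on $[k,\infty)$. Choose smooth $\delta_k(t)>0$ such that:

- $\delta_k=1$ on $[-k,k]$ and $|\dot\delta_k|\le2^{-k}/(A+1)$ everywhere;
- $\delta_k+|\dot\delta_k|\le2^{-k}\epsilon$ for large $|t|$.

A long, slow descent followed by a small positive tail achieves this. Consider
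$$
s(\sigma,t)=\sum_{k\ge1}\delta_k(t)\,\theta_k(|\sigma|)\,\frac{\sigma}{|\sigma|},\qquad \sigma\in\mathbb R^{n-1}.
$$
For each $t$ this is a diffeomorphism in $\sigma$. The curves $\sigma=\text{const}$ are transverse because $|\partial_ts|\le1/(A+1)$. They satisfy $|s|+|\partial_ts|\le\epsilon(t)$ for large $|t|$, uniformly on bounded sets of $\sigma$.

If an indefinite point exists, apply Lemma 3 with $\Pi_0$ on $\mathbb R^n\setminus\{q^\star\}$. Take $\phi$ so close to the identity that 1-jets move by less than $\epsilon(t)$ for $|t|\ge1$, and the sign of $f$ on the central curve is unchanged. Keep the labels $(\sigma,t)$ for the perturbed curves.

Let $Y$ be the tangent field with $\omega(Y)=1$, and let $(\kappa,U)$ solve (10) from $(1,0)$ at $t=0$. By (12), $U\to\infty$ as $|t|\to\infty$ uniformly on $\{|\sigma|\le R\}$, and $\Sigma\cap\{|\sigma|\le R\}$ is compact. This compact set meets $\sigma=0$ only at $q^\star$, and near $q^\star$ its points satisfy $t=O(|\sigma|)$. Since $dU(q^\star)=0$,
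$$
|\partial_\sigma U|\le c_R|\sigma|\quad\text{on }\Sigma\cap\{|\sigma|\le R\}.
$$

For every smooth $h$ with $h(0)=0$, the function $W=U+h(|\sigma|^2)$ solves (7). Take $h'$ so large that $W$ is proper and bounded below, and that $2h'|\sigma|>|\partial_\sigma U|$ on $\Sigma\setminus\{q^\star\}$. Critical points lie on $\Sigma$, so $q^\star$ is the only one. Its Hessian is positive definite for large $h'(0)$, because $\partial_t^2U(q^\star)>0$. Lemmas 1 and 4 complete the proof. ∎

Two lemmas are needed to make a given spine the axis of tame coordinates.

**Lemma 5.** Let $\mathcal D$ be bracket generating and let $\mathcal U$ be open and connected.

(a) Any two germs of transverse curves in $\mathcal U$ are the initial and final germs of a transverse arc in $\mathcal U$.

(b) If $\mathcal U$ is simply connected, two transverse arcs in $\mathcal U$ that agree near their ends are joined by a smooth family of transverse arcs in $\mathcal U$, fixed near the ends.

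*Proof.* Fix a compact $K\subset\mathcal U$. By the standard proof of Chow's theorem [20], at each point some composition of arbitrarily short flows of the $Z_i$ is a submersion as a function of the flow times. Follow this composition by its inverse, and concatenate finitely many of the resulting loops to cover $K$. This gives a composition of flows $\Phi(x,\tau)$ and a time vector $\tau^0$ such that $\Phi(x,\tau^0)=x$ and $\partial_\tau\Phi(x,\tau^0)$ is onto for all $x\in K$.

The implicit function theorem provides horizontal paths $h(x,x')$ in $\mathcal U$, from $x\in K$ to every nearby $x'$, that depend continuously on both points. Scaling $\tau^0$ contracts $h(x,x)$ through horizontal loops at $x$.

Call a path *weakly transverse* if $\dot\gamma=u_0e+\sum u_iZ_i$ with integrable controls and $u_0\ge0$. Keep short initial and final transverse segments fixed. For (a), join these segments by a chain of paths $h(x_{j-1},x_j)$ along a path in $\mathcal U$.

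For (b), let $K$ contain a homotopy between the arcs, and subdivide finely at points $x_j=\gamma(t_j)$. Reparametrise $\gamma$ to pause at each $x_j$, and grow the loop $h(x_j,x_j)$ there. Next use $\gamma|_{[t_{j-1},r]}$ followed by $h(\gamma(r),x_j)$, and let $r$ decrease from $t_j$ to $t_{j-1}$. This deforms each arc into its chain. Moving the $x_j$ along the homotopy joins the two chains. All these paths are weakly transverse, with controls that vary continuously in $L^1$.

In both cases, approximate the controls in $L^1$ by smooth ones with $u_0>0$, unchanged near the ends and on the two given arcs. The new arcs are transverse. On the final segment they are $C^1$-close to the prescribed one, so interpolation with a cut-off restores it and preserves transversality. ∎

**Lemma 6.** Let $n\ge3$ and let $C_\tau$, $\tau\in[0,1]$, be a smooth family of proper transverse embeddings of $\mathbb R$. Suppose that it is constant outside a compact set $I$ and that every $C_\tau(I)$ lies in an open set $\mathcal U$. For each $\epsilon>0$, some diffeomorphism $\phi$, compactly supported in $\mathcal U$, maps the image of $C_0$ onto that of $C_1$ and satisfies
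$$
\phi^*\omega=\mu(\omega+\vartheta),\qquad \mu>0,\quad|\vartheta|<\epsilon.\tag{13}
$$

*Proof.* The conclusion is transitive, since the second diffeomorphism may be chosen after the first and with a much smaller $\epsilon$. By compactness it suffices to treat two curves $C,C'$ that are both close to one $C_\tau$. Up to parametrisation,
$$
C'(t)=\exp(\sigma_{n-1}(t)Z_{n-1})\cdots\exp(\sigma_1(t)Z_1)\,C(t),
$$
with small functions $\sigma_i$ supported near $I$. It therefore suffices to treat one push $C'(t)=\exp(\sigma(t)Z)C(t)$ with $Z=Z_i$.

Consider the strip $\exp(rZ)C(t)$, for $|r|<\delta$ and $t$ near $I$. For small $\delta$ it is embedded in $\mathcal U$, meets $C$ only at $r=0$, and has $\omega(\partial_t)>0$. One $\delta$ works for all curves near $C_\tau$. Complete $(r,t)$ to coordinates $(r,t,z)$ in which the strip is $z=0$ and the $\partial_{z_j}$ are horizontal along it. Then $\omega=\lambda(dt+\vartheta_0)$ with $\lambda>0$ and $\vartheta_0=O(|z|)$.

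Fix a bump function $\beta(r)$ supported in $(-\delta,\delta)$ with $\beta(0)=1$. As $\sigma$ is small, $|\sigma\beta'|<1$. Since $\int_0^1d\rho/\rho$ diverges, for each $\epsilon'>0$ there is a cut-off $0\le\chi(\rho)\le1$, equal to $1$ near $0$ and supported in $[0,\epsilon']$, with $\rho|\chi'|\le\epsilon'$. The map
$$
\phi(r,t,z)=\big(r+\chi(|z|)\beta(r)\sigma(t),\,t,\,z\big)
$$
is a diffeomorphism taking $C$ to $C'$. It preserves $dt$, and on its support
$$
\phi^*\vartheta_0-\vartheta_0=O\big(|z|(1+|\chi'|)\big)=O(\epsilon').
$$
This proves (13). ∎

The first main result can now be stated.

**Proposition 2.** Let $n\ge4$. Assume that the ratios $M_{ni}/M_{nn}$ are bounded, $\mathcal D$ is bracket generating and (4) holds. Assume also one of the following:

1. $B=0$;
2. indefinite points are dense;
3. $M$ and $V$ are periodic in every coordinate, and $q^\star$ is an indefinite point.

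Then the following are equivalent.

(a) Some locally Lipschitz feedback $u(q,p)$ makes $(q^\star,0)$ globally asymptotically stable.

(b) Both $Q_+$ and $Q_-$ are unbounded.

(c) There is a design on $\mathbb R^n$, with radially unbounded $V_d$, that makes $(q^\star,0)$ globally asymptotically and locally exponentially stable for every $K_d>0$.

*Proof.* Take $q^\star=0$. Clearly (c) implies (a).

*(a) implies (b).* The closed-loop field $(M^{-1}p,F(q,p))$ has exactly one zero. Its index is $1$, since an asymptotically stable equilibrium in $\mathbb R^d$ has index $(-1)^d$ [21]. Deforming the field to $(p,F(q,0))$ creates no other zero. Hence $F(\cdot,0)$ has a single zero, of index $\pm1$, and its last component is $-f$.

Suppose that $Q_+$ is bounded, and reverse the sign of that component on $Q_+$. The new map is continuous, has the same single zero, and is unchanged on large spheres. Its index is therefore still $\pm1$. But its last component is nonnegative near $q^\star$, so its index is $0$. This is a contradiction, and the same argument applies to $Q_-$.

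*(b) implies (c).* By Proposition 1 and Lemma 4, it suffices to find a spine that is the axis of tame coordinates.

*Step 1: a spine.* The components of a semianalytic set form a locally finite family [22]. Put $O_0=Q_+$ and suppose that $O_{k-1}$ has been chosen unbounded. Each component of $O_{k-1}\cap\{|q|>k\}$ either equals $O_{k-1}$ or has a boundary point on $|q|=k$. There are thus finitely many, and one of them, $O_k$, is unbounded.

In case 2, each $O_k$ contains an indefinite point. This is also true in case 3. Indeed, fix an indefinite point $x_+\in Q_+$ near $q^\star$. The set $\{f>0\}$ has finitely many components within a closed period cell. Hence each point of $Q_+$ lies, together with a period translate of $x_+$, in a connected subset of $\{f>0\}$ of uniformly bounded diameter. For a distant point of $O_k$, this subset lies in $O_k$.

Choose $x_k\in O_k$, indefinite in cases 2 and 3. By (4), there is a vector $v$, not parallel to $e$, with $\omega(v)>0$ and $df(v)>0$. Start from $q^\star$ in this direction and use Lemma 5(a) to visit the $x_k$ in order, travelling to $x_k$ inside $O_{k-1}$. This gives a proper transverse ray in $Q_+$, along which $W$ increases. We modify it so that $W$ gains at least $1$ at each visit.

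In case 1, $\kappa=1$, and it suffices to repeat a closed transverse loop in $O_k$ often enough. In cases 2 and 3, take a horizontal field $Z$ with $B(Z,Z)<0$ near $x_k$. Replace the ray there by
$$
\exp\big(N^{-1}a(t)\sin(Nt)Z\big)\gamma(t),
$$
where $a$ is a bump function. The new velocity is $\dot\gamma+a\cos(Nt)Z+O(1/N)$, which is transverse for large $N$. As $N\to\infty$, the change in $\int L\,dt$ tends to $\frac12\int a^2B(Z,Z)/\omega(\dot\gamma)\,dt$. Thus $\kappa$ can be made so large that the next short piece adds $1$ to $W$.

The half $t<0$ is built backwards in $Q_-$ in the same way, using $B(Z,Z)>0$. A generic perturbation away from $t=0$, small enough to retain the sign of $f$ and (12), gives a spine $C^1$ that meets the line $C^0=\mathbb Re$ only at $q^\star$.

*Step 2: tame coordinates.* The original coordinates are tame, with axis $C^0$. We move $C^0$ to $C^1$ in two rounds, each supported in disjoint shells.

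Put $R_{-1}=-1$, $R_0=0$ and $R_1=1$. For $k\ge1$, choose $R_{k+1}>R_k+1$ beyond every point visited by the four half-lines of $C^0,C^1$ before they last leave $\{|q|\le R_k\}$. Parametrise so that these last exits occur at $|t|=k$. For $k\le|t|\le k+1$, both curves then lie in
$$
\mathcal U_k=\{R_{k-1}<|q|<R_{k+2}\}.
$$

Define a line $C^{1/2}$ that equals $C^1$ for $|t|\in[10j,10j+4]$ and equals $C^0$ for $|t|\in[10j+5,10j+9]$, $j\ge0$. On each remaining interval $k\le|t|\le k+1$, use a transverse arc in $\mathcal U_k$ from Lemma 5(a). By general position, $C^{1/2}$ is embedded.

The lines $C^0$ and $C^{1/2}$ differ only for $|t|\in[10j-1,10j+5]$. The lines $C^{1/2}$ and $C^1$ differ only for $|t|\in[10j+4,10j+10]$. In each round, the arcs with a given $j$ lie in the union of the corresponding $\mathcal U_k$. These unions are shells or a ball, so they are simply connected. They are disjoint for different $j$.

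Lemma 5(b) gives a transverse homotopy within each union. A generic one-parameter family of curves has no double points when $n\ge4$, so the homotopy can be made an isotopy of the whole line. Lemma 6 gives diffeomorphisms with disjoint, locally finite supports. They combine into a diffeomorphism of $\mathbb R^n$ satisfying (13), with $|\vartheta|$ below any prescribed positive continuous function. If that function is small enough, the diffeomorphism carries the current tame coordinates to tame coordinates. After both rounds the axis is $C^1$, and a shift of $t$ places $q^\star$ at the origin. ∎

**Remark 1.** Within this class, requiring a mechanical closed loop costs nothing in global static stabilisability. The criterion (b) involves only the potential energy.

## V. ENERGY SHAPING ON A PRESCRIBED DOMAIN

This section compares IDA-PBC on an open set $\Omega\ni q^\star$ with the first-order plant
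$$
M(q)\dot q=-\nabla V+Gv,\qquad\text{equivalently}\qquad\omega(\dot q)=-f.\tag{14}
$$
We say that (14) is *stabilisable on* $\Omega$ if a smooth feedback $v(q)$ on $\Omega$ makes $q^\star$ an equilibrium with Hurwitz linearisation, and all solutions starting in $\Omega$ remain there and converge to $q^\star$. In this section $\Sigma$ stands for $\Sigma\cap\Omega$.

A *certificate* is an unbounded well $W$ on $\Omega$ such that
$$
\nabla f^\top P^{-1}Me>0\ \text{ at }q^\star,\qquad dW=\lambda\omega\ \Rightarrow\ \lambda f>0\ \text{ elsewhere}.\tag{15}
$$

**Lemma 7.**

(a) If (14) is stabilisable on $\Omega$, a certificate exists.

(b) An unbounded well $W$ is a certificate if and only if $XW=f$ for some smooth transverse field $X$.

(c) A smooth function with the same 1-jet at $q^\star$ as a certificate, and sufficiently close to it in the fine $C^2$ topology, is a certificate.

*Proof.* (a) Let $F$ be the closed-loop field, $A$ its linearisation and $W_0$ a strict quadratic Lyapunov function for $A$. Rescale $F$ by a positive function on $\Omega\setminus\{q^\star\}$ so that it is complete and $\dot W_0=-W_0$ on a small set $\{0<W_0\le c\}$. Every orbit crosses $\{W_0=c\}$ exactly once. Define $W=c\exp(-t)$ on the time-$t$ image of this ellipsoid.

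Then $W$ is an unbounded well, equal to $W_0$ near $q^\star$. If $dW=\lambda\omega$ away from $q^\star$, then $0>FW=-\lambda f$. At $q^\star$, with $x=P^{-1}Me$, we have $0>x^\top PAx=\omega(Ax)=-df(x)$.

(b) If $XW=f$, then $PX=\nabla f$ at $q^\star$, and $dW=\lambda\omega$ gives $f=\lambda\omega(X)$. This proves (15). For the converse, local solutions suffice, by a partition of unity. Near $q^\star$ the functions $\partial W/\partial q_i$ are coordinates, so $f=XW$ with $X(q^\star)=P^{-1}\nabla f$, which is transverse. Where some $Z_iW\ne0$, add a suitable multiple of $Z_i$ to $e$. At the remaining points take $X=fe/(\partial W/\partial q_n)$, which is transverse by (15).

(c) Away from $q^\star$, (15) says that $dW$ avoids the closed set $\{\lambda\omega:\lambda f\le0\}$, which is an open condition. Near $q^\star$, write $\nabla W=\bar P(q-q^\star)$ and $f=\bar g^\top(q-q^\star)$, with $\bar P$ close to $P$ and $\bar g$ close to $\nabla f(q^\star)$. If $\nabla W=\lambda Me$ and $q\ne q^\star$, then $\lambda\ne0$ and $\lambda f=\lambda^2\bar g^\top\bar P^{-1}Me>0$. In particular there are no new critical points. Properness is preserved by bounded changes. ∎

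A certificate thus solves potential energy matching alone. The next lemma is used to repair the kinetic equation. Call a point *good* for $Y$ if it is indefinite and is a regular point of its leaf.

**Lemma 8.** Let $\omega(Y)=1$. Every good point has a neighbourhood $\mathcal N$ with the following property. Let $D\times[-t_0,t_0]\subset\mathcal N$ be a flow box with $Y=\partial_t$. Let $(Y,\kappa_\pm,W_\pm)$ be two solutions of (7) on it, with $\kappa_\pm>0$, that agree near the lateral boundary and have $W_+=W_-$ at $t=0$. Then (7) has a solution on the box, with $\kappa>0$, that equals $(Y,\kappa_\pm,W_\pm)$ near $t=\pm t_0$ and near the lateral boundary.

*Proof.* Choose $\mathcal N$ to consist of good points and to carry horizontal fields $Z_\pm$ and functions $\varphi_\pm$ with
$$
B(Z_\pm,Z_\pm)=\pm2,\qquad Z_\pm\varphi_\pm=0,\qquad Y\varphi_\pm>0.
$$
We deform the leaves by diffeomorphisms supported inside the box, and transport $(\kappa_-,W_-)$ along them by (10).

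*Approximate correction on $t<0$.* The function $J(s)=\log(\kappa_-/\kappa_+)$ is constant on leaves. Take a cut-off $\chi(s)$, supported inside $D$ and equal to $1$ on the support of $J$. Then $A_\pm=(\chi\pm J)/2$ satisfy $A_+^2-A_-^2=J$. Let $\beta_\pm(t)$ have disjoint supports in $(-\delta,0)$ and $\int\beta_\pm^2=1$. Put $h_\pm=A_\pm\beta_\pm$. For each sign, apply
$$
\psi_N(x)=\exp\!\Big(\frac{h(x)\sin(N\varphi(x))}{N\,(Y\varphi)(x)}\,Z\Big)(x).
$$

Since $Z\varphi=0$, this map moves each $Z$-orbit within itself with derivative $1+O(1/N)$. It is therefore a diffeomorphism for large $N$. The new leaves have velocity $Y+h\cos(N\varphi)Z+O(1/N)$, so they are transverse. As $N\to\infty$, (10) averages to
$$
\dot\kappa=-\{B(Y,Y)+h_+^2-h_-^2\}\kappa,\qquad\dot W=\kappa f.
$$

The values at $t=0$ converge in $C^1(D)$. To see this, parametrise the leaves by $\varphi$ on the support of each $h$. The coefficients are then smooth functions of $(s,\varphi,N\varphi,1/N)$, periodic in the third argument. Differentiation in $s$ produces no factor $N$, so averaging also applies to the differentiated equations.

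At $t=0$ the averaged solution has $\kappa=\kappa_+$ and $W=W_++O(\delta)$ in $C^1(D)$. Taking $\delta$ small and then $N$ large, the actual data $\zeta(s)$ at $t=0$ are arbitrarily $C^1$-close to $\zeta_+(s)=(\kappa_+,W_+)(s,0)$. They equal $\zeta_+$ near $\partial D$.

*Exact correction on $t>0$.* By Lemma 2 and a partition of unity in $s$, there are smooth variations $\xi_1(s,t),\xi_2(s,t)$, supported in $0<t<t_0$, that the derivative of the endpoint map at $\zeta_+(s)$ sends to the standard basis. They do not depend on $\delta$ or $N$.

Displace the leaf $s$ by $\lambda_1\xi_1+\lambda_2\xi_2$. The implicit function theorem gives a smooth $\lambda(s,\zeta)$, zero at $\zeta=\zeta_+(s)$, for which the initial data $\zeta$ arrive exactly at $(\kappa_+,W_+)(s,t_0)$. The function $\lambda(s,\zeta(s))$ is $C^1$-small and vanishes near $\partial D$. The displacement is therefore a diffeomorphism of the box that keeps the leaves transverse. ∎

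**Proposition 3.** Consider the following statements about an open set $\Omega\ni q^\star$.

(a) There is a design on $\Omega$.

(b) The first-order plant (14) is stabilisable on $\Omega$.

(c) There is a design on $\Omega$ with an unbounded well such that, for every $K_d>0$, the point $(q^\star,0)$ is asymptotically stable with domain of attraction $\Omega\times\mathbb R^n$.

For every plant (1), (c) implies (a) and (a) implies (b). If indefinite points are dense in $\Omega$, all three are equivalent.

*Proof.* The first implication is trivial. Given (a), take $(Y,\kappa,W)$ from Lemma 1. The field $\dot q=-fY-\sum_i(Z_iW)Z_i$ satisfies (14), and
$$
\dot W=-\kappa^{-1}(YW)^2-\sum_i(Z_iW)^2\le-c|dW|^2
$$
on each compact set, for some $c>0$. Since $W$ is a well, (b) follows.

Now assume (b) and density. Among the coefficients of the characteristic polynomial of $[B(Z_i,Z_j)]$, let $\Delta$ be the lowest that is not identically zero. The signature is locally constant where $\Delta\ne0$, so all such points of $\Omega$ are indefinite. Also $f\not\equiv0$, by Lemma 7(a). By Lemma 2, we may use Lemma 3 with $\Pi=\Delta\Pi_0$ to make good points dense on leaves.

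*Step 1: an exact solution near $\Sigma$.* Lemma 7 gives a certificate $W_0$, a function $\kappa_0>0$ and a field $Y_0$ with $\omega(Y_0)=1$ and $Y_0W_0=\kappa_0f$. As in (9), $Y_0f>0$ on a small ball around $q^\star$. Let $\chi\ge0$ be a cut-off supported in this ball and equal to $1$ near $q^\star$. Put $K=\Sigma\cap\operatorname{supp}\chi$.

Near $\Sigma\setminus\{q^\star\}$ we have $dW_0|_{\mathcal D}\ne0$, so there is a horizontal field $Z$ with $ZW_0=1$. The field
$$
Y_1=Y_0-(1-\chi)\kappa_0fZ
$$
is smooth on a neighbourhood $\mathcal U$ of $\Sigma$, equals $Y_0$ on $\Sigma$, and satisfies $Y_1W_0=\chi\kappa_0f$.

Apply Lemma 3 to $Y_1$ on $\mathcal U\setminus K$. Let $Y$ be the normalised field $\phi_*Y_1$ and put $W_1=W_0\circ\phi^{-1}$. For $\phi$ close to the identity:

- $W_1$ is a certificate;
- $YW_1=0$ near $\Sigma\setminus K$;
- $YW_1-\chi\kappa_0f$ vanishes to infinite order on $K$.

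The pair $(0,W_1)$ solves the two linear equations of (7) near $\Sigma\setminus K$. Near $K$, the leaves cross $\Sigma$ transversally, and we solve those equations with Cauchy data $(\chi\kappa_0,W_1)$ on $\Sigma$. By uniqueness, the two solutions combine into a pair $(\kappa_2,W_2)$ near $\Sigma$, with $\kappa_2\ge0$ and $\kappa_2(q^\star)>0$.

If $t$ is the flow time from $\Sigma$, then $W_2-W_1$ is $t^3$ times a smooth function near $K$, and it vanishes near $\Sigma\setminus K$. Cutting it off at $|t|\le\delta$ gives a function of $C^2$ norm $O(\delta)$. By Lemma 7(c), the germ of $W_2$ along $\Sigma$ therefore extends to a certificate.

Next we make $\kappa_2$ positive. Good points lie off $\Sigma$, so each $x\in\Sigma$ with $\kappa_2(x)=0$ is interior to a small flow box that avoids $q^\star$ and whose end faces avoid $\Sigma$. On this box solve the linear equations with initial data $(\beta(s),0)$, where $\beta\ge0$ is a bump function that is positive on the leaf of $x$. Cut the solution off near the end faces. The result still solves the equations near $\Sigma$.

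Add to $(\kappa_2,W_2)$ a locally finite family of these pairs, covering $\Sigma\cap\{\kappa_2=0\}$, with small positive weights. We obtain a certificate $W$ that solves (7) near $\Sigma$ with $\kappa>0$.

Patch $Y/\kappa$ with a global field from Lemma 7(b), leaving it unchanged near $\Sigma$. Apply Lemma 3 to this field outside a smaller closed neighbourhood of $\Sigma$. Normalise it, keep $W$, and set $\kappa=YW/f$ there. We now have, on all of $\Omega$,
$$
\omega(Y)=1,\qquad\kappa>0,\qquad YW=\kappa f,
$$
and good points are dense on every leaf. The error $\eta=Y\kappa+B(Y,Y)\kappa$ vanishes near $\Sigma$.

*Step 2: replacing the error by jumps.* Write $\eta=\sum\eta_i$, with the $\eta_i$ supported inside flow boxes that avoid $\Sigma$ and form a locally finite family in $\Omega$. On each box use $t=\pm W$ as the time coordinate. Fix one box and a small $\delta>0$, and take a partition of unity $\vartheta_j(t)$ with supports in $[(j-1)\delta,(j+1)\delta]$.

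Each leaf has good points within distance $\delta$ before and after this interval. Hence the leaves meeting the support of $\vartheta_j\eta_i$ are covered by finitely many thin boxes $D_{jk}\times[t^-_{jk},t^+_{jk}]$ that span the interval, lie within $|t-j\delta|<2\delta$, and have each end face in a neighbourhood from Lemma 8. Adjust the times so that all faces, for all $i,j,k$, lie in different level sets of $W$. Let $\chi_{jk}(s)$ be a partition of unity in $k$ subordinate to the interiors of the $D_{jk}$.

On each thin box solve
$$
Y\kappa'+B(Y,Y)\kappa'=\chi_{jk}\vartheta_j\eta_i,\qquad YW'=\kappa'f,
$$
with $W'=0$ on both end faces. There is a unique solution, because $f$ and each nonzero homogeneous solution $\kappa'$ have constant sign along a leaf. The boundary conditions force $\kappa'$ to vanish somewhere on each leaf segment. Therefore
$$
|\kappa'|+|W'|\le c_i\,\delta\,\chi_{jk}(s),
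$$
with $c_i$ independent of $\delta$, $j$ and $k$. At most four values of $j$ overlap, so the sum over $j,k$ is $O(\delta)$.

Extend these pairs by zero and subtract them all from $(\kappa,W)$. Choose $\delta$ for each $i$ so that $\kappa$ changes by less than $\kappa/2$ and $W$ by less than $1$. The result solves (7) exactly away from a locally finite family of disjoint compact faces. Across a face, the potential is continuous, and $\kappa$ jumps only on a compact subset of its interior.

*Step 3: removing the jumps.* Thicken the faces to disjoint, locally finite flow boxes, each inside its neighbourhood $\mathcal N$ and so thin that $W$ varies by less than $1$ on it. On each box, extend the two one-sided solutions along the leaves and apply Lemma 8.

This gives a smooth solution of (7) on $\Omega$ that is unchanged near $\Sigma$. Its potential is monotone along the leaves in each box, so it differs from $W$ by a bounded amount and is proper. It has no critical points off $\Sigma$, so it is an unbounded well. Lemmas 1 and 4(a) give (c). ∎

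**Remark 2.** The indefiniteness assumption cannot simply be dropped. Take $M=I_n$ and $f=(q_n+\tanh q_1)\exp(-q_n^2)$. The choice $\dot q_i=-q_i$, $i<n$, stabilises (14) on $\mathbb R^n$. In (1), however, the work available to slow $q_n$ is at most $\int(|q_n|+1)\exp(-q_n^2)\,dq_n$. Fast initial states escape under every input, so (c) fails.

## VI. EXAMPLE APPLICATIONS

### A. Planar chains

Consider $n$ links in a vertical plane, joined in series by revolute joints, with the first joint fixed to the ground. Each link has positive length $l_i$, mass and inertia. Its centre of mass lies on the link, at a positive distance from its proximal joint. In terms of the angles $\theta_i$ from the upward vertical,
$$
T=\tfrac12\sum_{i,j}a_{ij}\cos(\theta_i-\theta_j)\dot\theta_i\dot\theta_j,\qquad V=g\sum_jb_j\cos\theta_j .
$$
Here $b_j>0$, the matrix $(a_{ij})$ is positive definite, and $a_{ij}=l_ib_j$ for $i<j$. Let joint $k$ be the only passive joint. Listing its angle last puts the chain in the form (1).

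**Corollary 1.** For $n\ge4$, any $k$ and all such parameters, every linearly controllable equilibrium is made globally asymptotically stable on $\mathbb R^{2n}$, and locally exponentially stable, by a smooth IDA-PBC law. The upright equilibrium is linearly controllable whenever $k\ge2$. For $k=1$ it is linearly controllable unless the ratios $\sum_ia_{ij}/b_j$ all coincide.

*Proof.* Write $\partial_i=\partial/\partial\theta_i$ and $s_{ij}=\sin(\theta_i-\theta_j)$. Then
$$
e=\sum_{j\ge k}\partial_j,\qquad \omega=\sum_i\mu_i\,d\theta_i,\qquad \mu_i=\sum_{j\ge k}a_{ij}\cos(\theta_i-\theta_j),
$$
$$
f=-g\sum_{j\ge k}b_j\sin\theta_j,\qquad B(v,v)=2\sum_{i<k\le j}l_ib_js_{ij}v_iv_j.
$$
The ratios $M_{ni}/M_{nn}$ are bounded by periodicity. We check the other conditions of Proposition 2.

*Bracket generation.* By Nagano's theorem [23], a Lie algebra of analytic vector fields has an integral manifold through every point. If bracket generation failed somewhere, $\mathcal D$ would thus have an integral hypersurface. It would be transverse to $e$, and $\omega\wedge d\omega$ would vanish at its points. Any component of $\omega\wedge d\omega$ that is invariant under the flow of $e$ would then vanish on an open set, and hence identically. It suffices to exhibit a nonzero invariant component.

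For $k\ge3$, one is
$$
(\omega\wedge d\omega)(\partial_1,\partial_2,e)=l_1l_2\Big|\sum_{j\ge k}b_j\exp(\mathrm i\theta_j)\Big|^2s_{12}.
$$
For $k\le2$, the component along $\partial_k$, $\partial_{k+1}$ and $\sum_{j\ge k+2}\partial_j$ is invariant. Where $\theta_{k+2}=\dots=\theta_n$, it is that of a three-link chain with passive base, whose matrix $\bar A>0$ has positive entries. Numbering these links $1,2,3$ and expanding gives
$$
2(\bar A^{12}s_{12}+\bar A^{23}s_{23}+\bar A^{31}s_{31}),
$$
where the $\bar A^{ij}$ are cofactors. They cannot all vanish, since $\bar A$ is not diagonal.

*The form $B$.* If $k=1$, then $B=0$. If $1<k<n$, restrict $B$ to the span of $\partial_1,\partial_k,\partial_{k+1}$. If $k=n$, restrict it to the span of $\partial_1,\partial_2,\partial_n$. In both cases it is a product of two linear forms, so the point is indefinite whenever these forms and $\omega$ are independent. Up to nonzero constants, the respective determinants are
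$$
b_ks_{1k}\mu_{k+1}-b_{k+1}s_{1,k+1}\mu_k\qquad\text{and}\qquad s_{12}.
$$
The first is nonzero when $\theta_{k+1}$ is small and nonzero and the other angles vanish. Both are analytic, so indefinite points are dense.

*Unboundedness.* For $k\ge2$, $f$ does not depend on $\theta_1$. For $k=1$, start anywhere in $\{f<0\}$ and increase each $\sin\theta_j$ to $1$. The link with the smallest $b_j$ can then rotate indefinitely while $f<0$. The set $\{f>0\}$ is treated symmetrically.

The statements about the upright position follow from (4), since there $df=-g\sum_{j\ge k}b_j\,d\theta_j$ and every $\mu_i$ is positive. ∎

One smooth law therefore performs both swing-up and balancing, from every initial position and velocity. The computation for $B$ only uses $n\ge3$, so Proposition 3 also applies to three-link chains with $k\ge2$.

### B. Cart-pole

For the cart-pole of [3], with cart position $q_1$, pole angle $q_2$ and $q^\star=0$, equation (14) reads
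$$
\cos q_2\,\dot q_1+l\dot q_2=g\sin q_2 .
$$
At $q_2=\pm\pi/2$ it gives $\dot q_2=\pm g/l$ for every input. No solution can therefore enter the strip $|q_2|<\pi/2$ from outside. By Proposition 3, the domain of every design lies in this strip, even if $M_d$ depends on both coordinates.

The solution computed in [3] exists for $|q_2|\le0.48$. No choice of its free function can give a potential well that extends beyond the upper half plane, which is the range reached in [9].

### C. Acrobot

For the acrobot of [3], $B=0$ and
$$
M_{12}=c_2+c_3\cos q_1,\qquad M_{22}=c_1+c_2+2c_3\cos q_1,
$$
$$
V=c_4g\cos q_2+c_5g\cos(q_1+q_2).
$$
Assume $c_2\ge c_1$ and $c_4>c_5>0$, as holds for the parameters used there. Write $c_4+c_5\exp(\mathrm iq_1)=r\exp(\mathrm i\psi)$ with $\psi(0)=0$. Put $\theta=q_2+\psi(q_1)$ and use the normal-form coordinate $t=q_2+\int_0^{q_1}M_{12}/M_{22}$ of [24]. Then $\omega=M_{22}\,dt$, $f=-gr\sin\theta$, and
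$$
\frac{d(t-\theta)}{dq_1}=\frac{c_2-c_1}{2M_{22}}+\frac{c_4^2-c_5^2}{2r^2}
$$
is positive and periodic. Hence $s=\theta+\arctan t$ and $t$ are global coordinates. With $F(s,t)=M_{22}f$, a solution of (7) is
$$
\kappa=1,\qquad V_d=\tfrac12s^2+\int_0^tF(0,\tau)\,d\tau,\qquad
Y=\frac1{M_{22}}\Big(\partial_t+\frac{F(s,t)-F(0,t)}{s}\,\partial_s\Big).
$$
The quotient extends smoothly to $s=0$. Since $F(0,t)=M_{22}\,g\,r\,t/\sqrt{1+t^2}$, the function $V_d$ is an unbounded well. Condition (4) holds because $\partial_sf\ne0$ at the origin. By Lemma 4(b), this design makes the upright position globally asymptotically stable.

## VII. CONCLUSIONS AND FUTURE WORKS

Treating the free data of the matching equations as a control, as suggested in [3], leads to exact global criteria. Under the assumptions of Proposition 2, total energy shaping stabilises globally whenever any locally Lipschitz static feedback can. When indefinite points are dense, its possible domains are exactly those of a first-order stabilisation problem. Several questions remain open.

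- Proposition 2 is not proved for $n=3$. Its proof turns a homotopy of transverse curves into an isotopy, and transverse knots in dimension three have additional invariants [16]. Propositions 1 and 3 do not use this step.
- Angles were treated as real variables, so the controllers need not be periodic and may unwind full turns. Almost global designs on the torus would require potentials with saddle points.
- The general constructions give no bounds on gains or torques, and friction at the passive joint is excluded. Choosing the spine to reduce control effort is a natural next problem.
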